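# Measures for Which Adaption Does Not Help on the Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which measures on $\mathbb R^m$ the adaptive choice of $n$ functionals, $2\le n<m$, never reduces the mean square error of a linear problem with Hilbert range, whatever class of linear functionals is permitted. We prove that this holds for measures built from nested homothetic ellipsoids whose centers may move. The optimal algorithm for such a measure need not be linear. We prove that there are no other examples among measures whose density is positive on $\mathbb R^m$ and is holomorphic and rapidly decreasing in a complex cone about it.

## CONTENTS

1. Introduction
2. Average Case Model: Neutral and Nested Measures
3. Nested Measures: Optimal Algorithms and Adaptive Information
4. Neutral Measures: Conditional Covariances
5. The Converse for $m=n+1$
6. The Converse for Arbitrary $m$
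7. When Must the Ellipsoids Be Concentric?
8. Examples

## 1. Introduction

Traub, Wasilkowski, and Woźniakowski [82] studied linear problems on $\mathbb R^m$ for a measure with density $w(\|Tf\|)$. We call such measures and their translates *elliptical*. They proved that the linear spline algorithm is optimal on the average and that adaption does not help. Their Remark 3.1 concedes that the choice of measure may look arbitrary, and defends it by an invariance property. We ask whether the conclusion itself forces the choice. *If adaption never helps, must the measure be elliptical?*

Earlier work gives sufficient conditions. Wasilkowski and Woźniakowski [84] extended the theorem to orthogonally invariant measures on Hilbert spaces; see also Micchelli [84] and Traub, Wasilkowski, and Woźniakowski [88]. Wasilkowski [89] treated varying cardinality, which we do not consider. Krieg, Novak, and Ullrich [26] bound the gain from adaption and randomization on convex sets, using an average case lower bound. For the linearity of optimal algorithms a converse is known: linear regression characterizes elliptical measures (Hardin [82], Eaton [86]). We know of no converse for adaption.

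Fix $2\le n<m$. We call a measure *$n$-neutral* if adaption with $n$ functionals helps for no linear problem and no class of permissible functionals. We call it *regular* if its density is positive, and is holomorphic and rapidly decreasing in a complex cone about $\mathbb R^m$. Finite mixtures of nondegenerate Gaussian measures are regular. Our results are as follows.

1. Every measure with finite second moments that is *nested of order $n$* is $n$-neutral. Such a measure is specified by a nested family of homothetic ellipsoids, not necessarily concentric, and a distribution of their radii.
2. Every regular $n$-neutral measure is nested of order $n$.
3. For all $m>n\ge2$ there are regular $n$-neutral measures that are not elliptical and for which the optimal algorithm can be nonlinear.
4. A regular $n$-neutral measure is elliptical if it is symmetric about a point, or if $n+2<m$ and it is also $(n+2)$-neutral.

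Thus the answer to our question is negative, and Conclusions 1 and 2 identify all regular exceptions. Conclusion 3 separates two properties that have gone together in this theory, the uselessness of adaption and the optimality of linear algorithms. Conclusion 4 shows that, for regular measures with $m\ge5$, the assumption of the 1982 paper is necessary, up to translation, if its theorem is to hold for every $n$.

**Example 1.1**

Let $m=3$ and let the density be proportional to
$$(1+f_3)^{-3/2}\exp\bigl(-\|f\|^2/(1+f_3)\bigr),\qquad f_3>-1 .$$
Two functionals confine $f$ to a line. The optimal algorithm selects the point of that line at which $\|f\|^2/(1+f_3)$ is least. The measure has no center of symmetry, yet nothing is gained by letting the second functional depend on the value of the first. We verify this in Section 8. □

Section 2 contains the definitions and Section 3 proves Conclusion 1. In Section 4 we turn neutrality into an identity for conditional covariances. In Section 5, the main part of the paper, this identity becomes a nonlinear system on the space of lines, which we solve. Sections 6, 7, and 8 establish Conclusions 2, 4, and 3, respectively.

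## 2. Average Case Model: Neutral and Nested Measures

Let $\mu$ be a Borel probability measure on $\mathbb R^m$ with finite second moments, and let $\hat\mu$ be its characteristic function. Let $S$ be a linear operator from $\mathbb R^m$ to a Hilbert space. Adaptive information of cardinality $n$ is
$$N(f)=[y_1,\dots,y_n],\qquad y_i=L_i(f;y_1,\dots,y_{i-1}).$$
The $L_i$ are Borel, linear in $f$, and linearly independent for each fixed $v=[y_1,\dots,y_{n-1}]$. Fixing $v$ gives nonadaptive information $N_v$. The average radius is defined by
$$r^{avg}(N)^2=\inf_\phi\int\|Sf-\phi(N(f))\|^2\mu(df).\tag{2.1}$$
The infimum is attained by applying $S$ to the conditional mean of $f$. An integrable weight in the error criterion can be absorbed in $\mu$.

**Definition 2.1**

The measure $\mu$ is *$n$-neutral* iff, for every $S$ and every class $\Lambda$ of linear functionals, the infimum of $r^{avg}(N)$ over information of cardinality $n$ with functionals from $\Lambda$ is the same for adaptive and for nonadaptive $N$. □

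Let $\Theta$ be uniform on the unit sphere of $\mathbb R^n$. Put $\Omega_n(t)=\mathbb E\,e^{it\Theta_1}$, the kernel of Schoenberg [38].

**Definition 2.2**

The measure $\mu$ is *nested of order $n$* iff there are a nonsingular matrix $T$, a random variable $R$ with values in an interval $J\subset(0,\infty)$, and a curve $z:J\to\mathbb R^m$ such that
$$\|T(z(r)-z(r'))\|<|r-r'|\quad\text{for } r\ne r',\tag{2.2}$$
$$\hat\mu(\xi)=\mathbb E\bigl[e^{i(\xi,z(R))}\,\Omega_n(R\|T^{-t}\xi\|)\bigr].\tag{2.3}$$
□

Condition (2.2) says that the ellipsoids $B_r=\{f:\|T(f-z(r))\|\le r\}$ are strictly nested. A linear change of variables gives $T=I$. Then (2.3) says that, for every matrix $A$ with $n$ orthonormal rows,
$$Af\ \text{ has the law of }\ Az(R)+R\Theta,\tag{2.4}$$
with $\Theta$ independent of $R$. By (2.2), the equation $\|y-Az(r)\|=r$ has at most one solution $r=r(y)$. Hence the right side of (2.4) determines $R$.

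Elliptical measures are nested of every order $n\le m$, with constant $z$. We stress that $\mu$ itself is not assumed to be a mixture of measures on the boundaries of the $B_r$. Only its $n$-dimensional images have such a form.

**Definition 2.3**

The measure $\mu$ is *regular* iff it has a positive density $p$ which, for some $\varepsilon>0$, extends holomorphically to $\{x+iy:\|y\|<\varepsilon(1+\|x\|)\}$ and is $O((1+\|x\|)^{-j})$ there for every $j$. □

Surjective affine maps preserve regularity. For a regular measure, the moments of $p$ over an affine subspace are real analytic functions of the subspace. They decrease rapidly as the subspace is translated to infinity, locally uniformly in its direction.

## 3. Nested Measures: Optimal Algorithms and Adaptive Information

No regularity is needed in this section. Let $\mu$ be nested of order $n<m$.

**Theorem 3.1**

Let $N$ be nonadaptive of cardinality $n$. Let $\sigma(y)$ be the point at which the smallest $B_r$ meeting $\{f:Nf=y\}$ touches this set. Then $S\sigma$ is an optimal algorithm and
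$$r^{avg}(N)^2=\frac{\mathbb ER^2}{n}\sum_{j=n+1}^m\|ST^{-1}a_j\|^2,\tag{3.1}$$
where $a_{n+1},\dots,a_m$ is an orthonormal basis of $T(\ker N)$. □

**Proof**

We may take $T=I$ and $N=A$ as in (2.4). Let $\Pi$ be the orthogonal projection onto $\ker A$ and put $Y=Az(R)+R\Theta$. By (2.4), $R$ and $z(R)$ are square integrable.

Differentiate (2.3) at $\xi=A^t\eta$ in the directions of $\ker A$. The factor $\Omega_n$ contributes nothing, so
$$\mathbb E\bigl[e^{i(\eta,Af)}\Pi f\bigr]=\mathbb E\bigl[e^{i(\eta,Y)}\Pi z(R)\bigr].\tag{3.2}$$
Since $R=r(Y)$, the conditional mean of $f$ is $A^ty+\Pi z(r(y))=\sigma(y)$.

Differentiating (2.3) twice at zero gives
$$\mathbb Eff^t=\mathbb E\,z(R)z(R)^t+(\mathbb ER^2/n)I .$$
Therefore $f-\sigma(Af)$ has covariance $(\mathbb ER^2/n)\Pi$, which proves (3.1). □

**Theorem 3.2**

For every adaptive $N$ of cardinality $n$ there is a $v$ such that $r^{avg}(N)\ge r^{avg}(N_v)$. In particular, $\mu$ is $n$-neutral. □

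**Proof**

We use induction on $n$, the case $n=1$ being trivial. We may take $T=I$ and $L_1(f)=f_1$. Write $\xi=(\xi_1,\tilde\xi)$ and $z=(z_1,\tilde z)$, and put
$$Y=z_1(R)+R\Theta_1,\qquad \tilde R=R\sqrt{1-\Theta_1^2}=\sqrt{R^2-(Y-z_1(R))^2}.$$
Given $\Theta_1$, the other coordinates of $\Theta$ are uniform on a sphere. Hence
$$\hat\mu(\xi)=\mathbb E\bigl[e^{i\xi_1Y}e^{i(\tilde\xi,\tilde z(R))}\Omega_{n-1}(\tilde R\|\tilde\xi\|)\bigr].$$
For almost every $y$, the conditional law of $(f_2,\dots,f_m)$ given $f_1=y$ thus has characteristic function
$$\mathbb E\bigl[e^{i(\tilde\xi,\tilde z(R))}\Omega_{n-1}(\tilde R\|\tilde\xi\|)\mid Y=y\bigr].$$
Here $\tilde z(R)$ and $\tilde R$ are the center and radius of the section of $B_R$ by the hyperplane $f_1=y$. These sections are strictly nested, so the conditional law is nested of order $n-1$.

Put $c(y)=\mathbb E[\tilde R^2\mid Y=y]/(n-1)>0$. Then $\mathbb Ec(Y)=\mathbb ER^2/n$. Let $k(v)$ be the sum in (3.1) for $N_v$. By induction, the conditional squared radius given $f_1=y$ is at least $c(y)k(v)$ for some $v$ depending on $y$. If $k(v)>n\,r^{avg}(N)^2/\mathbb ER^2$ held for every $v$, integration in $y$ would give $r^{avg}(N)^2>r^{avg}(N)^2$. The theorem now follows from (3.1). □

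**Remark 3.1**

For $z=0$, $\sigma$ is the spline of the 1982 paper. Apart from its constant factor, (3.1) is formula (3.11) of that paper. The optimal information found in its Section 4 therefore remains optimal for every curve $z$. □

## 4. Neutral Measures: Conditional Covariances

In Sections 4 through 6, $\mu$ is regular and $n$-neutral, and $2\le n<m$. For nonadaptive $N$ of cardinality $n$, let $\Gamma_N(y)$ be the density of $Nf$ at $y$ multiplied by the covariance matrix of $f$ given $Nf=y$. This function is continuous and rapidly decreasing. With $V_N=\int\Gamma_N\,dy$, we have $r^{avg}(N)^2=\operatorname{tr}(S^*SV_N)$.

**Lemma 4.1**

(i) $\Gamma_N=u_NV_N$, where $u_N$ is a probability density on $\mathbb R^n$.

(ii) If $N=[L,\xi]$, where $L$ consists of $n-1$ functionals, then $\int u_N(y,y_n)\,dy_n$ does not depend on $\xi$. □

**Proof**

Fix $L$. For $N=[L,\xi]$ put $E_y(\xi)=\int\Gamma_N(y,y_n)\,dy_n$ and $E(\xi)=V_N$. Regard these matrices as nonnegative quadratic forms on functionals. Both vanish on $\operatorname{lin}(L,\xi)$, and this is exactly the null space of $E(\xi)$.

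Let $\xi,\xi'$ be independent modulo $\operatorname{lin}L$. Put $\Delta=E(\xi)-E(\xi')$ and $\Delta_y=E_y(\xi)-E_y(\xi')$. The form $\Delta$ is indefinite. Hence the positive definite matrices $B$ with $\operatorname{tr}B\Delta=0$ span the hyperplane orthogonal to $\Delta$.

For such a $B$ take $S^*S=B+\kappa L^tL$, and let $\Lambda$ consist of $\xi$, $\xi'$, and the functionals of $L$. The operators $[L,\xi]$ and $[L,\xi']$ have the same radius, which is independent of $\kappa$. Any other nonadaptive choice from $\Lambda$ omits a functional of $L$, and has a larger radius when $\kappa$ is large. Choosing between $\xi$ and $\xi'$ after observing $y=Lf$ gives the squared radius
$$\int\min\{\operatorname{tr}BE_y(\xi),\ \operatorname{tr}BE_y(\xi')\}\,dy .$$
Neutrality and continuity force $\operatorname{tr}B\Delta_y=0$ for every $y$. Thus $\Delta_y=c(y,\xi,\xi')\Delta$.

Let $\xi,\xi',\xi''$ be pairwise independent modulo $\operatorname{lin}L$. The three forms $E(\xi),E(\xi'),E(\xi'')$ are not collinear. Otherwise one would be a proper convex combination of the other two, and its null space would be $\operatorname{lin}L$. Hence $c$ has the same value on the three sides of this triangle. It follows that $c=c(y)$ does not depend on the pair at all. The form $E_y(\xi)-c(y)E(\xi)$ is then independent of $\xi$ and annihilates every $\xi$. It is therefore zero.

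Put $u_N=\operatorname{tr}\Gamma_N/\operatorname{tr}V_N$. We have shown that $\int u_N\,dy_n=c(y)$, which is (ii). We have also shown that $\Gamma_N-u_NV_N$ has zero integral on every line parallel to the last axis. Changing the basis of the functionals in $N$ gives the same for every line. The Fourier transform of $\Gamma_N-u_NV_N$ therefore vanishes, which proves (i). □

## 5. The Converse for $m=n+1$

**Theorem 5.1**

Let $n\ge2$ and let $\mu$ be a regular $n$-neutral measure on $\mathbb R^{n+1}$. Then $\mu$ is nested of order $n$, with $J=(0,\infty)$ and with $R$ atomless and of full support. For every nonadaptive $N$ of cardinality $n$, the sets $\{u_N\ge c\}$, $0<c<\max u_N$, are exactly the ellipsoids $N(B_r)$. □

The proof occupies this section. For $d\ne0$ define $\nu(d)>0$ by $V_N=dd^t/\nu(d)^2$, where $\ker N=\operatorname{lin}d$. The function $\nu$ is continuous, even, and homogeneous of degree one.

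We write lines as $\{(a+tb,t):t\in\mathbb R\}$ with $a,b\in\mathbb R^n$. These are the level sets of $N_b(x,t)=x-tb$. Put $\nu(b)=\nu((b,1))$ and
$$M_j=\int t^jp(a+tb,t)\,dt,\qquad M=M_0,\qquad \tau=M_1/M,\qquad g=M_2-M_1^2/M .$$
The centroid of the line is $(a+\tau b,\tau)$, and $u:=u_{N_b}=\nu^2g$. The functions $M,\tau,g$ are analytic, and $g$ is positive and tends to zero as $\|a\|\to\infty$.

The symbol $\nabla$ means the gradient in $a$, and the subscript $b$ means the gradient in $b$. Primes denote derivatives of functions of $b$ alone. The operator
$$Y=\partial_b-\tau\nabla$$
rotates a line about its centroid.

**Lemma 5.1**

The function $\nu$ is analytic for $d\neq 0$. Put
$$H=\nu'',\qquad s=\nu\tau+(a,\nu'),\qquad \omega=1/(\nu M).$$
Then
$$Ys=Ha+\omega\nabla u,\qquad Y\omega=-\omega\nabla s/\nu,\tag{5.1}$$
$$u_b\text{ is curl free in }a,\qquad \nabla u\wedge\nabla s=0 .\tag{5.2}$$
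□

**Proof**

By Lemma 4.1(ii), the Fourier transform of $u(\cdot,b)$ at $\eta$ does not change when $b$ moves orthogonally to $\eta$. Hence $\partial_{a_i}\partial_{b_j}u$ is symmetric in $i,j$ in the sense of distributions. This is the equation of John [38].

With $F=\nu^2$, the equation says that for each $a$ the expression $\nabla g\wedge F'$ equals $F$ times an analytic function of $b$. Near any given $b$ we can choose two points $a$ at which the vectors $\nabla g$ are independent. Solving gives $F'=F\cdot(\text{analytic})$. Thus $\nu$ is analytic in this chart, and in every other chart by the same argument.

From $(M_j)_b=\nabla M_{j+1}$ we obtain
$$M_b=\nabla(M\tau),\qquad Y\tau=\nabla g/M.\tag{5.3}$$
These give (5.1). We also obtain $g_b=\nabla M_3-2\tau\nabla M_2+\tau^2\nabla M_1$. Its curl is
$$-2\nabla\tau\wedge(\nabla M_2-\tau\nabla M_1)=2\nabla g\wedge\nabla\tau .$$
The curl of $u_b=\nu^2g_b+2\nu g\nu'$ is therefore $2\nu\nabla g\wedge\nabla s$. This proves (5.2). □

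**The case of linear regression.** Suppose that $\nabla s\equiv0$ in some coordinate system. Then the conditional mean of $f$ is affine for a dense set of directions $d$. Normalize $\mu$ to have mean zero and identity covariance. As in Eaton [86], we get $(d,\operatorname{grad}\hat\mu(\xi))=0$ whenever $d\perp\xi$, so $p$ is radial. At $b=0$, integration by parts gives $\nabla g=-Ma$. Theorem 5.1 then holds with constant $z$. From now on we exclude this case.

**Bands.** Choose coordinates in which $H$ is positive definite for some $b$. This holds at $b=0$ if the last axis minimizes $\nu$ on the unit sphere. By analyticity there is such a $b$ with $\nabla s(\cdot,b)\not\equiv0$. By Sard's theorem there is a point $a$ at which $\nabla s\neq0$ and $u(a,b)$ is a regular value of $u(\cdot,b)$.

By (5.2), $s$ is constant on the component through $a$ of this level set, and on nearby level surfaces. We obtain an open set of lines, which we call a *band*, with these properties:

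- It is foliated by compact connected analytic hypersurfaces $\Sigma(s,b)\subset\mathbb R^n$. Here $(s,b)$ ranges over a product $O$ of an interval and a ball, on which $H$ is positive definite.
- On the band, $\nabla s\ne0$ and $u=U(s,b)$, with $U$ analytic and $U_s\ne0$.

Put
$$P=1/U_s,\qquad \lambda=\tau+\omega/P,\qquad Q=(Ha,a)/2 .$$
Then $\lambda\neq\tau$, and (5.1) gives $s_b=\lambda\nabla s+Ha$.

We shall use polynomials $F$ in $a$ whose coefficients are analytic functions of independent variables $(s,b)\in O$. One such polynomial is $\tau=(s-(a,\nu'))/\nu$. Let $\partial F$ be the gradient in $a$ at fixed $s$, and put
$$\mathcal D=\partial_b+Ha\,\partial_s .$$
Let $F|$ denote the result of substituting $s=s(a,b)$. Then
$$(\partial_b-\lambda\nabla)(F|)=(\mathcal DF-\lambda\partial F)|,\qquad Y(F|)=(\mathcal DF-\tau\partial F)|+(\lambda-\tau)F_s|\,\nabla s.\tag{5.4}$$
Direct calculation gives $[\mathcal D_i,\mathcal D_j]=0$, $[\partial_j,\mathcal D_i]=H_{ij}\partial_s$, and $(\mathcal D-\tau\partial)\tau=0$.

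**Lemma 5.2**

Every $\Sigma(s,b)$ is an ellipsoid on which $Q$ agrees with an affine function. □

**Proof**

*Step 1. Polynomials that vanish on the level surfaces.* Put $P_0=P$. The commutation relations show successively that $\mathcal DP_k$ is curl free. Hence there are polynomials $P_1,P_2,P_3$ with
$$\partial P_{k+1}=\mathcal DP_k .$$
At each stage we are free to add a function of $(s,b)$. We have $\deg P_k\le2k$ and
$$P_1=P_sQ+(P_b,a)+\text{const},\qquad P_2=\tfrac12P_{ss}Q^2+C+(\text{degree}\le2),\tag{5.5}$$
where
$$C=(P_{sb},a)\,Q+\tfrac16P_s\,\nu'''(a,a,a).$$

We choose the three free functions in turn. Subtract the gradient of $(U_sQ+(U_b,a))|$ from the curl free field $u_b=U_s(\lambda\nabla s+Ha)+U_b$. This shows that
$$\bigl(U_s\lambda-U_{ss}Q-(U_{sb},a)\bigr)\nabla s$$
is curl free. The scalar factor is therefore constant on each $\Sigma(s,b)$. Multiplying it by $P^2$, we see that we can arrange
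$$P_1|=-\lambda P .$$

Put $F=P_1+\tau P$. Then $F|=-\omega$ and $(\mathcal D-\tau\partial)F=\partial P_2$. By (5.1) and (5.4),
$$\partial P_2=-(\lambda-\tau)(P_{1,s}+\tau P_s)\nabla s\quad\text{on the band}.$$
Thus $P_2$ is constant on each $\Sigma(s,b)$, and we arrange $P_2|=0$. Differentiating this identity gives $\partial P_2=-P_{2,s}\nabla s$. Comparing the two expressions,
$$\bigl(PP_{2,s}+F\,(P_{1,s}+\tau P_s)\bigr)|=0.\tag{5.6}$$

Finally, (5.4) applied to $P_2$ gives $\partial P_3=\lambda\partial P_2$ on the band. So we can arrange $P_3|=0$.

Define
$$W_k=\sum_{i+j=k}P_iP_j,\qquad G_k=\partial_sW_k,\qquad G=G_2+\tau G_1+\tau^2G_0 .$$
The sequences $W_k$ and $G_k$ satisfy the same recurrence as $P_k$. In particular, the analogue of (5.5) holds for them. We record three facts.

(a) $(W_2+\tau W_1+\tau^2W_0)|=(2PP_2+F^2)|=\omega^2$.

(b) $W_3=2(PP_3+P_1P_2)$ and $\partial W_3$ vanish on each $\Sigma(s,b)$.

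(c) $G|=0$, by (5.6). Also $(\mathcal D-\tau\partial)G=\partial G_3$. Hence (5.4) gives $(\lambda-\tau)\partial G=\partial G_3$ on the band.

*Step 2. Failure of the lemma forces $W_3\equiv0$.* Suppose that on some $\Sigma(s,b)$ the function $Q$ is not affine. This is an open condition, so after shrinking $O$ it holds for all $(s,b)$.

Fix $\Sigma=\Sigma(s,b)$, and suppose that some nonzero polynomial vanishes on it. Since $\Sigma$ is a connected analytic hypersurface, the polynomials that vanish on it are the multiples of one irreducible polynomial $K$. Those that vanish together with their gradient are the multiples of $K^2$. By compactness, $\deg K\ge2$. By our supposition, the leading form of $K$ is not a constant multiple of $Q$. The form $Q$ is irreducible over $\mathbb R$, since it is definite and $n\ge2$. Consequently:

$(*)$ A polynomial of degree at most four is zero if its quartic part is divisible by $Q$ and it vanishes on $\Sigma$ together with its gradient.

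If $P_{ss}\not\equiv0$, shrink $O$ so that $P_{ss}$ never vanishes. Since $K$ divides $P_2$, the leading form of $K$ divides $Q^2$. Hence $\deg K=4$. Since $\deg W_3\le6$, fact (b) gives $W_3=0$.

Suppose instead that $P_{ss}\equiv0$. Then $C$ is independent of $s$. The recurrence
$$\partial P_3=(P_2)_b+P_{2,s}Ha\tag{5.7}$$
shows that $\deg P_3\le4$. So $W_3$ has degree at most five, with quintic part $2P_sQC$.

If this part were nonzero, (b) would force $\deg K=2$. The square of the leading form of $K$, being prime to $Q$, would then divide the cubic $C$. This is impossible, so $P_sC\equiv0$. Since $C$ also vanishes wherever $P_s$ vanishes on an open set, $C\equiv0$.

Now $\deg P_2\le2$. By (5.7), the gradient of the quartic part of $P_3$ is parallel to $Ha$, so this part is a multiple of $Q^2$. The quartic part of $W_3$ is therefore divisible by $Q$, and $(*)$ gives $W_3=0$.

*Step 3. The contradiction.* We now have $G_3\equiv0$ on $O$. By (c), $G$ vanishes on each $\Sigma(s,b)$ together with its gradient. Its quartic part is $\frac12G_{0,ss}Q^2$. By $(*)$, $G\equiv0$. In particular, $G_0$ is affine in $s$.

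Write $G_1=G_{0,s}Q+(G_{0,b},a)+\gamma(s,b)$. The quadratic part of $G_2$ is $\gamma_sQ+\frac12(G_{0,bb}a,a)$. Thus the quadratic part of $G$ is $\gamma_sQ$ plus terms polynomial in $s$. It follows that $\gamma$ is polynomial in $s$.

Fix $b$. Then $G_0$, $G_1$, and $G_2=-\tau G_1-\tau^2G_0$ are polynomials in $(a,s)$, and hence so are $W_0,W_1,W_2$. By (a), $M^{-2}$ is a polynomial in $a$ and $\tau(a,b)$ on an open set of $a$. By analyticity this holds on all of $\mathbb R^n$. For some $j\ge1$, therefore,
$$\inf_a\,M\,(1+\|a\|+|\tau|)^j>0 .$$
But this function is integrable in $a$, by Jensen's inequality and the finiteness of the moments of $\mu$. This contradiction proves the lemma. □

**Lemma 5.3**

The function $\nu^2$ is a quadratic form. In coordinates in which $\nu(d)=\|d\|$, define for each line
$$Z=(a+\nabla g/M,\ \tau),\qquad r=\|\nabla g\|/M,\tag{5.8}$$
using orthonormal coordinates in which that line has $b=0$. Then, on the whole space of lines,
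$$\nabla Z_j\wedge\nabla g=0\ \ (1\le j\le n+1),\qquad YZ=0,\qquad Y(r^2)=0.\tag{5.9}$$
□

**Proof**

By Lemma 5.2, $\Sigma(s,b)$ is the zero set of
$$K=\tfrac12(Hx,x)-\kappa,\qquad x=a-\zeta,$$
where $\zeta$ and $\kappa>0$ are analytic functions of $(s,b)$. Put $D=\partial_b+H\zeta\,\partial_s$ and $w=D\kappa/\kappa$. By (5.4), on $\Sigma(s,b)$ we have
$$\tfrac12\bigl[\nu'''(x,x,e_i)-w_i(Hx,x)\bigr]-(Hx,D_i\zeta)=(\lambda-K_s)(Hx)_i .$$
The surface is symmetric under $x\mapsto-x$. So the linear and quadratic terms on the left are separately parallel to $Hx$, for all $x$.

For the linear term this means that $D_i\zeta=-t_0e_i$ for a scalar $t_0(s,b)$. For the quadratic term it means that $\nu'''(x,x,\cdot)=w(Hx,x)+l(x)Hx$ with $l$ linear. The left side of this identity is a gradient in $x$. Subtracting the gradient of $(w,x)(Hx,x)$ shows that the linear function $l(x)-2(w,x)$ is constant on ellipsoids, hence zero. Thus
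$$D_i\zeta=-t_0e_i,\qquad \nu'''(x,x,x)=3(w,x)(Hx,x),\qquad \lambda=K_s+t_0+(w,x).\tag{5.10}$$
The first identity gives $[D_i,D_j]=0$, and then $Dt_0=0$ because $n\ge2$. Each point of $O$ therefore lies on a *leaf* $s=s(b)$ tangent to the $D_i$.

The second identity in (5.10) is the hypothesis of the Maschke–Pick–Berwald theorem on quadrics; see Nomizu and Sasaki [94]. We give the short argument needed here. On a leaf, the function $\varphi=1/\kappa$ of $b$ satisfies
$$\varphi\,\nu'''(x,x,x)+3(\varphi',x)(Hx,x)=0.\tag{5.11}$$
Take the gradient of (5.11) in $b$. All resulting terms except $3(Hx,x)\varphi''x$ together form the gradient in $x$ of
$$\tfrac14\varphi\,\nu''''(x,x,x,x)+(\varphi',x)\,\nu'''(x,x,x).$$
Hence $(Hx,x)\varphi''x$ is curl free, which means that $\varphi''=cH$ for a scalar $c(b)$. Symmetry of $\varphi'''$ shows that $c$ is constant. So $\varphi=c\nu+\ell$ with $\ell$ affine. By (5.11), the function
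$$\varphi\nu-\tfrac12c\nu^2=\tfrac12c\nu^2+\ell\nu$$
has zero third derivative.

We homogenize and continue analytically. Then $\frac12c\nu(d)^2+\ell(d)\nu(d)$ is a quadratic form for all $d\ne0$, where $\ell$ is now linear. Since $\nu$ is even, $\ell=0$. Since $\varphi>0$, $c\neq0$. Thus $\nu^2$ is a quadratic form.

Choose coordinates with $\nu(d)=\|d\|$, and repeat the construction of a band in these coordinates. Now $w=-\nu'/\nu$, and $\nu H$ is the metric on $a$ that measures the distance between parallel lines. By (5.10), the three quantities
$$Z_0=(\zeta+t_0b,\ t_0),\qquad r_0^2=2\kappa\nu,\qquad e=s-\nu t_0-(\zeta,\nu')$$
are constant on each leaf.

The surface $\Sigma(s,b)$ consists of the lines of direction $(b,1)$ that are tangent to the sphere with center $Z_0$ and radius $r_0$. The number $e$ is the signed distance along such a line from the point of tangency to the centroid. This distance is an analytic function on the connected manifold of all oriented tangent lines of the sphere. It is constant on an open set, and it changes sign with the orientation. Hence $e=0$.

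It follows that $\tau=t_0+(w,x)$, and (5.10) gives $\lambda-\tau=K_s$. Therefore
$$\omega\nabla u=(\lambda-\tau)\nabla s=K_s\nabla s=-Hx,\qquad Ys=H\zeta.\tag{5.12}$$

In the present chart, (5.8) says that $Z$ differs from the centroid by the vector orthogonal to the line whose image under $N_b$ is $H^{-1}\omega\nabla u$. The number $r$ is the length of that vector. By (5.12) and $e=0$, we have $Z=Z_0$ and $r=r_0$ on the band. Also by (5.12), $Y$ acts as $D$ on functions of $(s,b)$. So (5.9) holds on the band.

The identities (5.9) are analytic, and their meaning does not depend on the choice of orthonormal coordinates. They therefore hold on the entire connected manifold of lines. □

**Proof of Theorem 5.1**

Fix a direction and take orthonormal coordinates in which it is $b=0$. Put $\zeta(a)=a+\nabla g/M$.

Let $a$ be a noncritical point of $g$, and consider the sphere through $a$ with center $\zeta(a)$. The set of points of this sphere at which $Z=Z(a)$ is closed. It is also open in the sphere. Indeed, near such a point the level surface of $g$ has constant $Z$, by (5.9), and its normals pass through $\zeta(a)$. Hence $Z$, $r$, and $g$ are constant on the sphere. Two such spheres coincide or are disjoint, and none contains a critical point.

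Let $a_0$ maximize $g$. The continuous function
$$\|a-\zeta(a)\|-\|a_0-\zeta(a)\|$$
vanishes only at $a_0$. It is positive somewhere, because a regular level set of $g$ is a finite union of disjoint spheres and separates $a_0$ from infinity. Since $\mathbb R^n\setminus\{a_0\}$ is connected, the function is positive throughout this set.

Thus $a_0$ is the only critical point and all the spheres enclose it. They are strictly nested, and there is exactly one of each radius $r\in(0,\infty)$. Following a ray from $a_0$, we see that $g$ is a strictly decreasing function of $r$, and that $Z$ is a continuous function $z(r)$.

Since $\|\nabla g\|=rM$, the coarea formula shows that under the law $M\,da$ the point $a$ is uniform on its sphere, given $r$. The law of $r$ is atomless and has full support.

It remains to compare directions. For smooth compactly supported $\psi$, (5.3) and (5.9) give
$$\partial_b\int\psi(Z,r^2)M\,da=\int Y[\psi(Z,r^2)]\,M\,da=0 .$$
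So the joint law of $(Z,r)$ does not depend on the direction. Neither, therefore, do the curve $z$ and the law of $r$. This proves (2.4) and the assertion about $u_N$. Choosing a direction orthogonal to $z(r)-z(r')$ gives (2.2). □

## 6. The Converse for Arbitrary $m$

**Theorem 6.1**

Let $2\le n<m$. A regular measure on $\mathbb R^m$ is $n$-neutral iff it is nested of order $n$. In that case one can take $J=(0,\infty)$ and $R$ atomless and of full support. □

**Proof**

Sufficiency is Theorem 3.2. Let $\mu$ be $n$-neutral.

Let $\mathcal F$ be an $(n+1)$-dimensional space of functionals. The image of $\mu$ under a basis of $\mathcal F$ is regular and $n$-neutral. By Lemma 4.1(i), for $N$ with functionals in $\mathcal F$, this image has the same function $u_N$ as $\mu$. Theorem 5.1 shows that for each $\theta\in(0,1)$ exactly one superlevel set $K_N(\theta)$ of $u_N$ contains $Nf$ with probability $\theta$. It also shows that these sets, for all $N$ in $\mathcal F$, are images of one ellipsoid.

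For $\xi$ in the span of the functionals of $N$, put
$$h(\theta,\xi)=\max\{\xi(f):Nf\in K_N(\theta)\}.$$
Two $n$-dimensional spaces containing $\xi$ are joined by a chain of such spaces in which neighbors span at most $n+1$ dimensions. Hence $h(\theta,\xi)$ does not depend on $N$.

On each $\mathcal F$, the function $h(\theta,\cdot)$ is a linear function plus a multiple of a Euclidean norm, and the norm does not depend on $\theta$. Any two functionals lie in a common $\mathcal F$. This has three consequences.

- The odd part of $h(\theta,\cdot)$ is linear, say $(\xi,z_\theta)$.
- The even part of $h(\frac12,\cdot)$ satisfies the parallelogram law, so it equals $\|T^{-t}\xi\|$ for some $T$.
- The even part of $h(\theta,\cdot)$ is $r_\theta\|T^{-t}\xi\|$, where $\theta\mapsto r_\theta$ is an increasing homeomorphism onto $(0,\infty)$.

Put $z(r_\theta)=z_\theta$, and let $R=r_\theta$ with $\theta$ uniform on $(0,1)$. Strict monotonicity of $h$ in $\theta$ gives (2.2). Theorem 5.1 gives (2.3) on each $\mathcal F$, and hence everywhere. □

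## 7. When Must the Ellipsoids Be Concentric?

**Theorem 7.1**

Let $2\le n<m$ and let $\mu$ be regular and $n$-neutral. Then $\mu$ is elliptical if either of the following holds.

(i) $\mu$ is symmetric about a point.

(ii) $n+2<m$ and $\mu$ is also $(n+2)$-neutral. □

**Proof**

By (2.3), it is enough to show that $z$ is constant. In case (i), move the center of symmetry to zero. Each $u_N$ is then even, so $z_\theta=0$ in the preceding proof.

In case (ii), let $(T,z,R)$ and $(I,z_*,R_*)$ be the representations of orders $n$ and $n+2$ given by Theorem 6.1, in suitable coordinates. Let $A$ have $n$ orthonormal rows, and let $\Pi$ project orthogonally onto $\mathcal K=\ker A$.

The first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^{n+2}$ are uniform in the unit ball. So, in the second representation, $Af$ is uniform in the ball with center $Az_*(R_*)$ and radius $R_*$. Let $r_*(y)$ solve $\|y-Az_*(r)\|=r$. The density $M$ of $Af$ is then a function of $r_*(y)$, and the law of $r_*(Af)$ does not depend on $A$. The argument for (3.2) gives
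$$\mathbb E[\Pi f\mid Af=y]=\Pi\bar z(r_*(y)),\qquad \bar z(r)=\frac{\mathbb E[z_*(R_*)R_*^{-n};\,R_*>r]}{\mathbb E[R_*^{-n};\,R_*>r]}.\tag{7.1}$$
The function $\bar z$ is continuous. It also follows from (7.1) that $V_A=\Pi B\Pi$ for a symmetric matrix $B$ independent of $A$.

We first show that $G=T^tT$ is scalar. By the proof of Theorem 3.1, $V_A$ is a fixed multiple of $G_{\mathcal K}^{-1}$, where $G_{\mathcal K}$ is the compression of $G$ to $\mathcal K$. After rescaling $B$, we have $B_{\mathcal K}=G_{\mathcal K}^{-1}$ for every $\mathcal K$ of dimension $m-n\ge3$. Applying this to an eigenvector of $G$ and all $\mathcal K$ containing it gives $B=G^{-1}$.

For $x\in\mathcal K$, the maximum of $2(x,y)-(Gy,y)$ over $y\in\mathcal K$ is $(G_{\mathcal K}^{-1}x,x)$. It therefore equals the unconstrained maximum, which is attained only at $G^{-1}x$. Hence $G^{-1}x\in\mathcal K$ whenever $x\in\mathcal K$, and $G$ is scalar. We may take $T=I$. Theorem 3.1 and (7.1) now give
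$$\Pi z(r(y))=\Pi\bar z(r_*(y))\tag{7.2}$$
wherever both radii are positive.

Suppose that the Lipschitz curve $z$ is not constant. By Fubini's theorem, we can choose $A$ so that $A\dot z(r)\ne0$ and $\Pi\dot z(r)\ne0$ on a set of $r$ of positive measure. The map $(r,\vartheta)\mapsto Az(r)+r\vartheta$, $\|\vartheta\|=1$, is one-to-one and has Jacobian $r^{n-1}(1+(\vartheta,A\dot z(r)))$. By (2.4), for almost every $r$ the product of this Jacobian with $M$ is independent of $\vartheta$.

Hence there is an $r_0$ with $\Pi\dot z(r_0)\ne0$ such that $M$ is not constant on the sphere $r(y)=r_0$. On this sphere $r_*(y)$ takes all values in some open interval. By (7.2), $\Pi\bar z$ is constant on that interval. So $\Pi z(r(y))$ is constant on an open set meeting the sphere. This contradicts $\Pi\dot z(r_0)\neq0$. □

Taking $n=2$, we obtain

**Corollary 7.1**

For $m\ge5$, a regular measure on $\mathbb R^m$ is $n$-neutral for every $n<m$ iff it is elliptical. □

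**Remark 7.1**

Every measure is $1$-neutral, so the examples below show that Corollary 7.1 fails for $m=3$. We have not decided whether it holds for $m=4$. Nor do we know how far regularity can be weakened in Theorem 6.1. It is used only for the converse. □

## 8. Examples

Not every choice of $z$ and $R$ makes (2.3) the transform of a nonnegative measure. We give two constructions, valid for all $m>n\ge2$. Put $k=m-n$.

**(i) A family in closed form.** Let $c\ne0$ and $\ell(f)=1+2(c,f)$. Put
$$p(f)=\ell(f)^{-1-k/2}\,w\bigl(\|f\|^2/\ell(f)\bigr)\quad\text{for }\ell(f)>0,\tag{8.1}$$
and $p=0$ elsewhere. Here $w\ge0$ is any function for which $p$ is a probability density with finite second moments. We show that $p$ is nested of order $n$.

The sets $\{\|f\|^2\le t\,\ell(f)\}$, $t>0$, are strictly nested balls with centers $tc$ and radii $r(t)=(t+t^2\|c\|^2)^{1/2}$. They fill the half space $\ell>0$.

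Let $A$ have $n$ orthonormal rows. Suppose that the set $\{Af=y\}$ is tangent to the ball with parameter $t$ at $f_0$, and put $\ell_0=\ell(f_0)$. On this set,
$$\|f\|^2/\ell(f)=t+\|f-f_0\|^2/\ell(f).$$
On each line $f=f_0+\rho e$ in the set, with $\|e\|=1$, substitute $\eta=\rho/\sqrt\ell$. This is the Cauchy–Schlömilch substitution. The variable $\eta$ ranges over $\mathbb R$, and
$$\ell^{-1-k/2}|\rho|^{k-1}d\rho=\frac{2}{\ell+\ell_0}\,|\eta|^{k-1}d\eta .$$
The values of $\ell$ at $\eta$ and $-\eta$ have product $\ell_0^2$. The two corresponding factors $2/(\ell+\ell_0)$ therefore sum to $2/\ell_0$. Integrating in polar coordinates, we find that $Af$ has density
$$W(t)/\ell_0,\qquad W(t)=\int_{\mathbb R^k}w(t+\|\eta\|^2)\,d\eta .$$

Write $y=tAc+r(t)\vartheta$ with $\|\vartheta\|=1$. Then $f_0=tc+rA^t\vartheta$, and the Jacobian of $(t,\vartheta)\mapsto y$ is $r^{n-2}\ell_0/2$. So $(t,\vartheta)$ has density $W(t)r(t)^{n-2}/2$, which depends on neither $\vartheta$ nor $A$. This proves (2.4).

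By Theorem 3.2 the measure is $n$-neutral. By Theorem 3.1 the optimal algorithm minimizes $\|f\|^2/\ell(f)$ subject to the data. Example 1.1 is the case $m=3$, $n=2$, $c=e_3/2$. For exponential $w$, the conditional laws given $Af$ are the multivariate inverse Gaussian laws of Minami [03].

**(ii) A regular family.** Let $X$ have density $\pi^{-n/2}e^{-\|x\|^2}$ on $\mathbb R^n$. Take $T=I$, $R=\|X\|$, and $z(r)=\varepsilon e^{-r^2}e_1$ with $\varepsilon>0$ small. Then (2.2) holds. Expanding the exponential in (2.3) gives
$$\sum_{j\ge0}\frac{(i\varepsilon\xi_1)^j}{j!}(j+1)^{-n/2}e^{-\|\xi\|^2/(4(j+1))}.$$
This is the transform of
$$p(f)=\pi^{-m/2}\sum_{j\ge0}\frac{(-\varepsilon)^j}{j!}(j+1)^{k/2}\,\frac{\partial^j}{\partial f_1^j}\,e^{-(j+1)\sum_if_i^2}.\tag{8.2}$$

Let $f=x+iy$ with $\|y\|<(1+\|x\|)/10$, and let $\alpha\in\mathbb C$ have modulus one. Then
$$\operatorname{Re}\sum_i(f+\alpha e_1)_i^2\ge\tfrac12\|x\|^2-C$$
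for an absolute constant $C$. By Cauchy's estimate, the term of the sum in (8.2) with index $j\ge1$ has modulus at most
$$\varepsilon^j(j+1)^{k/2}e^{C(j+1)}e^{-\|x\|^2}.$$
For small $\varepsilon$, the function $p$ is therefore holomorphic and rapidly decreasing in this cone. On $\mathbb R^m$ it equals $\pi^{-m/2}e^{-\|f\|^2}(1+O(\varepsilon))$, uniformly in $f$. So $p$ is a regular probability density, and it is $n$-neutral by Theorem 3.2.

Take $Sf=f_1$ and $N(f)=[f_2,\dots,f_{n+1}]$. By Theorem 3.1, the optimal algorithm is
$$\phi(y)=\varepsilon e^{-\|y\|^2}.$$
It is unique up to null sets and is not affine, so the measure is not elliptical. This proves Conclusion 3. If $n+2<m$, Theorem 7.1 adds that for this same measure adaption with $n+2$ functionals does help, for some $S$ and $\Lambda$.
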